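# What Feature Reinforcement Learns in the Data Interaction Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCamish, Ghadakchi, Termehchy, and Touri model keyword search as a signaling game. They prove that its payoff converges almost surely when the database management system (DBMS) reinforces pairs of queries and results. To save space, their system reinforces pairs of *features* of queries and results instead. We ask what this second rule learns. For unambiguous queries over uniformly overlapping tuples, we identify its limit as the solution of a concave program. Outside this class, convergence itself can fail. We give a database with three queries on which the payoff almost surely swings between nearly 0 and nearly 1 forever, whether or not the user adapts. We also prove that *every* connected set of $2k+2$ linearly independent queries can simulate every Lotka–Volterra system with $k$ species, through the choice of a fixed user. In particular, any eight short queries with a common keyword admit a user for whom convergence fails.

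## 1 Introduction

A DBMS can learn the meaning of keyword queries from the clicks of its users. In the data interaction game of McCamish et al. [12], it keeps a score for each pair of query and result. It samples results in proportion to their scores and raises the score of a clicked pair. We call this version of Roth and Erev's model [16] the *table rule*. The main guarantee of [12] is that the payoff of the table rule is a submartingale up to a summable error, and hence converges almost surely.

The table is too large to store. The system in [12, Section 5.1] therefore keeps weights on pairs of n-grams, so that one click changes the scores of many queries and tuples. We call this the *feature rule*. To our knowledge, nobody has asked what the feature rule converges to, or whether it converges. Our contributions are as follows.

- We describe the feature rule by two overlap matrices in Section 2.
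- We find its exact limit for a class of unambiguous workloads in Section 3. On the running example of [12], the limiting payoff is $3/10$, against $1$ for the table rule and $1/4$ for guessing. When tuples share no features, all but a few queries may be answered correctly with probability tending to zero.
- We show in Section 4 that, for every $\varepsilon>0$, the payoff can almost surely be below $\varepsilon$ infinitely often and above $1-\varepsilon$ infinitely often. This holds for a fixed user and for a learning user.
- We prove in Section 5 that failure to converge needs no special choice of query features. Any connected, linearly independent queries can simulate arbitrary Lotka–Volterra dynamics whose dimension is about half the number of queries.

## 2 A Framework for Feature Reinforcement

### 2.1 Intents and User Strategy

There are $n$ queries and $o$ tuples. In each round, the user seeks tuple $\ell$ with probability $\pi_\ell$ and submits query $j$ with probability $U_{\ell j}$. We write $Y_{j\ell}=\pi_\ell U_{\ell j}$. Every nonnegative matrix $Y$ whose entries sum to one arises in this way. The user is *fixed* if $U$ does not change.

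As in the analysis of [12], the DBMS returns one tuple per round. If it is the sought tuple, the user clicks and the reward is 1. Otherwise the reward is 0.

### 2.2 DBMS Strategy

Each query and each tuple has a nonempty finite set of features. In [12], these are the n-grams of length at most three, and tuple features are tagged with their relation and attribute. A click on tuple $\ell$ for query $j$ adds 1 to the weight of every pair formed by a feature of $j$ and a feature of $\ell$. The score $R_{j\ell}$ is the total weight of these pairs plus a positive initial score, such as a text matching score.

Let $K_{jj'}$ count the features common to queries $j$ and $j'$. Let $L_{\ell\ell'}$ do the same for tuples, and let $N_{j\ell}(t)$ count the clicks in the first $t$ rounds. Then
$$R(t)=R(0)+K\,N(t)\,L .$$
Query $j$ has a set $\mathcal C_j$ of *candidates*, which in [12] are the tuples containing one of its terms. The DBMS strategy and the payoff are
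$$D_{j\ell}(t)=\frac{R_{j\ell}(t)\,1[\ell\in \mathcal C_j]}{\sum_{\ell'\in \mathcal C_j}R_{j\ell'}(t)},\qquad u(t)=\sum_{j,\ell}Y_{j\ell}D_{j\ell}(t).$$
The table rule is the case $K=I$, $L=I$. All our results hold for every $R(0)>0$.

We call the queries *independent* if the indicator vectors of their feature sets are linearly independent, that is, if $K$ is positive definite. We call them *connected* if the graph with edges $\{jj':K_{jj'}>0\}$ is connected. With the features of [12], distinct queries of at most three terms are always independent: each is a feature of itself and of no other query of equal or smaller length.

### 2.3 Probabilistic Tools

Let $\mathcal F_t$ be the history up to round $t$. The letters $c$ and $C$ denote positive constants that may depend on the instance. We use three standard tools.

**Lemma 2.1.** *Let $M(t)$ be adapted, with constant $M(0)>0$ and increments $\Delta(t)\in[0,C]$. Put $\mu(t)=E(\Delta(t)\mid\mathcal F_t)$. Almost surely, $\sum_t\mu(t)/M(t)^2<\infty$, and $\log M(t)-\sum_{s<t}\mu(s)/M(s)$ has a finite limit.*

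*Proof.* We have $\Delta(t)/M(t)^2\le(1+C/M(0))\,(1/M(t)-1/M(t+1))$. Thus $\sum\Delta/M^2$ is bounded by a constant, and taking expectations gives the first claim. The same bound shows that the martingale $\sum(\Delta-\mu)/M$ is bounded in $L^2$, and that $\sum|\log(1+\Delta/M)-\Delta/M|$ is finite. ∎

**Lemma 2.2.** *If $g_t\ge0$, $|g_{t+1}-g_t|=O(1/t)$, and $\sum g_t/t<\infty$, then $g_t\to0$.*

*Proof.* If $g_t\ge\varepsilon$, then $g\ge\varepsilon/2$ on $[t,(1+c\varepsilon)t]$. This interval contributes a fixed amount to the sum, which is impossible for large $t$. ∎

**Theorem 2.3** ([5, Proposition 4.1 and Theorem 5.7]). *Let $z_{t+1}=z_t+\gamma_t(F(z_t)+e_t)$ be a bounded sequence, with $F$ smooth near its closure. Suppose that $0<\gamma_t\to0$, $\sum\gamma_t=\infty$, and $\sum\gamma_te_t$ converges. Then the set of limit points is compact and contains the full orbit of each of its points under $\dot z=F(z)$.*

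## 3 Analysis for Unambiguous Queries

In this section, the queries are independent and every tuple is a candidate. For $j\le n$, the user seeks tuple $j$ with probability $\pi_j>0$ and always submits query $j$ for it. She seeks no other tuples. Each tuple has $\alpha>0$ features of its own and $\beta\ge0$ features common to all tuples, so $L=\alpha I+\beta\mathbf 1\mathbf 1^\top$. The table rule has $u(t)\to1$ on this workload, since it only reinforces correct answers.

Define
$$a_j=\frac{\beta\pi_j}{\alpha+o\beta},\qquad b_j=\frac{\alpha K_{jj}\pi_j}{\alpha+o\beta},\qquad \Phi(z)=\sum_j b_j\big(z_j+a_j\log(z_j-a_j)\big)-\tfrac12z^\top Kz .$$
If $\beta>0$, the domain of $\Phi$ is $z>a$. If $\beta=0$, we omit the logarithms and the domain is $z\ge0$. In both cases, $\Phi$ is strictly concave and has a unique maximizer $z^*$.

**Theorem 3.1.** *Almost surely, $D_{jj}(t)\to z_j^*/\pi_j$ for all $j$, and $u(t)\to u^*=\sum_jz_j^*$. If $\beta=0$, then moreover*
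$$D_{jj}(t)=t^{\,b_j/(Kz^*)_j-1+o(1)} .$$

*Proof.* Write $N_j=N_{jj}$ and regard $N$ as a vector. Let $p_j=\pi_jD_{jj}$ be the probability that $N_j$ increases. The score of the correct tuple and the total score are
$$R_{jj}=R_{jj}(0)+\alpha K_{jj}N_j+\beta(KN)_j,\qquad \bar R_j=\bar R_j(0)+(\alpha+o\beta)(KN)_j .$$

*Case $\beta>0$.* Put $z=N/t$. Each $p_j$ is bounded below by a positive constant, so the martingale law of large numbers gives $\liminf z_j>0$. It follows that
$$p_j=a_j+b_jz_j/(Kz)_j+O(1/t).$$
Applying the same law again gives $\liminf z_j>a_j$. Thus Theorem 2.3 applies to a tail of the process, with $\gamma_t=1/(t+1)$ and
$$F_j(z)=a_j+\frac{b_jz_j}{(Kz)_j}-z_j=\frac{z_j-a_j}{(Kz)_j}\,\partial_j\Phi(z).$$
Consider a point that minimizes $\Phi$ over the limit set. Its full orbit lies in that set, so $\nabla\Phi\cdot F=0$ there. This forces $\nabla\Phi=0$, so the point is the global maximizer $z^*$. Hence the limit set is $\{z^*\}$, and $p_j\to z_j^*$.

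*Case $\beta=0$.* Put $M_j=N_j+R_{jj}(0)/(\alpha K_{jj})$, $z=M/t$, and $x_j=\bar R_j/(\alpha t)$. Then $z$ and $x$ are bounded, $x=Kz+O(1/t)$, and $p_j=b_jz_j/x_j$. Since $p_j-z_j$ is bounded,
$$E\big(\Phi(z(t+1))\mid\mathcal F_t\big)-\Phi(z(t))=\frac1{t+1}\sum_j\frac{z_j}{x_j}(b_j-x_j)^2+O(t^{-2})\ \ge\ \frac{c\,g(z)}t-\frac C{t^2},$$
where $g(z)=\sum_jz_j(b_j-(Kz)_j)^2$. As $\Phi(z(t))$ is bounded, $\sum_t g(z(t))/t$ has finite expectation. By Lemma 2.2, $g(z(t))\to0$.

The principal submatrices of $K$ are nonsingular, so $g$ has at most one nonnegative zero with each support. The steps of $z(t)$ tend to zero, so $z(t)$ converges to one of these finitely many zeros, say $\hat z$. Lemma 2.1 gives
$$\log M_j(t)=\sum_{1\le s<t}\frac{b_j}{s\,x_j(s)}+O(1).$$
Therefore $\log M_j(t)/\log t\to b_j/(K\hat z)_j\in(0,\infty]$. This limit is at most 1, because $M_j(t)=O(t)$. Thus $K\hat z\ge b$, with equality on the support of $\hat z$. These are the optimality conditions for $\Phi$, so $\hat z=z^*$. Both claims now follow from $D_{jj}=K_{jj}M_j/(t\,x_j)$. ∎

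For $\beta=0$, the limit has a combinatorial meaning. A *packing* is a set of queries no two of which share a feature. Let $\nu$ be the largest total probability of a packing.

**Corollary 3.2.** *If $\beta=0$ and every query has $d$ features, then $\nu\le u^*\le d\nu$.*

*Proof.* For every packing $P$, we have $d\sum_{j\in P}\pi_j\le\sum_{j\in P}(Kz^*)_j\le d\sum_iz_i^*$. Now let $P$ be a maximal packing within the support of $z^*$. Every query in the support overlaps a member of $P$, so $\sum_iz_i^*\le\sum_{j\in P}(Kz^*)_j=d\sum_{j\in P}\pi_j$. ∎

**Example 3.3.** The four universities in Table 1 of [12] have $\alpha=\beta=5$. Suppose that they are sought equally often with the queries 'MSU MO', 'MSU MS', 'MSU KY', and 'MSU MI'. Then $K=2I+\mathbf 1\mathbf 1^\top$, and by symmetry $u^*=\frac15+\frac15\cdot\frac36=\frac3{10}$.

**Example 3.4.** Take $K=2I+\mathbf 1\mathbf 1^\top$ with $n\ge3$ and $\beta=0$. Let popularity follow Zipf's law $\pi_j=1/(jH_n)$, where $H_n$ is the harmonic number. The optimality conditions give $z^*=(15,3,0,\dots,0)/(16H_n)$. The two most popular queries are answered correctly with limiting probabilities $15/16$ and $3/8$. Every other query $j$ is answered correctly with probability $t^{8/(3j)-1+o(1)}$, which tends to zero.

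## 4 Analysis of Candidate Filtering and User Adaptation

We now let different queries have different candidates. The user has three intents, with any positive rational probabilities $\pi_1,\pi_2,\pi_3$. She may be fixed, with $U_{jj}=1$. She may instead follow Roth and Erev's model in every round: $U_{ij}$ is proportional to a positive initial weight plus the reward collected with query $j$ for intent $i$.

### 4.1 The Database

Indices are taken modulo 3. Let $\gamma=1/24$ and
$$B_{jj}=1,\qquad B_{j,j-1}=1+2\gamma,\qquad B_{j,j+1}=1-\gamma .$$
Choose an integer $h\ge3$ for which all the numbers $m_{jk}=3hB_{jk}\pi_j/\pi_k$ are integers. The database is one relation with $h$ attributes, each holding a single term.

- Sought tuple $j$ has the term $\mathtt x_j$ in attribute 1 and $\mathtt y_j$ in attribute 2.
- For $j\ne k$, there are $m_{jk}$ further tuples with $\mathtt y_k$ in attribute 2 and $\mathtt x_j$ in attribute 3.
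- All remaining values are distinct new terms.

Query $j$ is 'find $\mathtt x_j$', where 'find' does not occur in the database. Features and candidates are those of [12].

For query $j$, clicks have added $3hN_{jj}$ to the score of tuple $j$. For each $k\ne j$, they have added $N_{kk}$ to the scores of $m_{jk}$ other candidates. Put
$$w_j=\frac{N_{jj}+R_{jj}(0)/(3h)}{\pi_j},\qquad\sigma=\sum_jw_j,\qquad z=w/\sigma,\qquad d_j=(Bz)_j .$$
Then, for some constants $\kappa_j$,
$$D_{jj}=\frac{w_j}{(Bw)_j+\kappa_j}=z_j\Big(\frac1{d_j}+O(1/\sigma)\Big).\tag{1}$$

Only query $j$ can be rewarded for intent $j$. Thus, for both kinds of user, $U_{jj}\ge U_{jj}(0)$ and $U_{jj}=1-O(1/w_j)$. The expected increment of $w_j$ is $U_{jj}D_{jj}$. Some $z_j$ is at least $1/3$, so $u(t)\ge c$, and $\sigma(t)$ is almost surely of order $t$. Moreover,
$$E\big(z(t+1)-z(t)\mid\mathcal F_t\big)=\frac{F(z)}\sigma+O(\sigma^{-2}),\qquad F_j(z)=z_j\Big(\frac1{d_j}-\sum_k\frac{z_k}{d_k}\Big).\tag{2}$$

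Let $v=z-\frac13\mathbf 1$, $\tilde v_j=2v_{j-1}-v_{j+1}$, and $\bar d=1+\gamma/3$. Since $\sum_jv_j=0$, we have
$$d_j=\bar d+\gamma\tilde v_j,\qquad v\cdot\tilde v=-\tfrac12|v|^2,\qquad|\tilde v|\le3|v|,\qquad|1/d_j-1|\le2\gamma.\tag{3}$$

### 4.2 Almost Sure Oscillation

We first exclude the center of the simplex, following the method of Pemantle [14].

**Lemma 4.1.** *The probability that $v(t)\to0$ is zero.*

*Proof.* The state changes only at clicks, so we index it by the number $s$ of clicks. This divides the drift in (2) by $u\in[c,1]$. It also makes $\sigma$ comparable to $s$ with deterministic constants.

By (3), $F=-\gamma\tilde v/(3\bar d^{\,2})+O(|v|^2)$, so $v\cdot F\ge0$ near $v=0$. Near that point, each step has length between $c/s$ and $C/s$. Hence there are $r,c_0>0$ such that, whenever $|v_s|\le r$,
$$E(|v_{s+1}|^2\mid\mathcal F_s)\ge|v_s|^2+c_0/s^2,\qquad E(|v_{s+1}|\mid\mathcal F_s)\ge|v_s|-C/s^2.\tag{4}$$
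The second inequality uses the convexity of the norm.

Condition on $\mathcal F_{s_0}$ for a large $s_0$, and put $\lambda=\frac14\sqrt{c_0/s_0}$. Let $\tau$ be the first $s\ge s_0$ with $|v_s|\ge\lambda$. If $\tau>s_0$, the stopped process has norm at most $2\lambda$. The first inequality in (4) then gives $P(\tau=\infty)\,c_0/s_0\le4\lambda^2$. Thus $\tau<\infty$ with probability at least $3/4$.

From $\tau$ until $|v_s|$ exceeds $r$, the second inequality in (4) gives $|v_s|\ge\lambda-C/s_0+X_s$. Here $X$ is a martingale that starts at zero and has variance at most $V=C/s_0$. The one-sided maximal inequality gives
$$P(\inf X\le-\lambda/2)\le\frac V{V+\lambda^2/4},$$
which is a constant less than one. Outside this event, $|v_s|$ either exceeds $r$ at some time or stays above $\lambda/4$ forever.

Let $A_{s_0}$ be the event that $v_s\to0$ and $|v_s|\le r$ for all $s\ge s_0$. We have shown that $P(A_{s_0}\mid\mathcal F_{s_0})\le1-c$ for all large $s_0$. These events increase with $s_0$, so Lévy's zero–one law shows that each has probability zero. ∎

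**Theorem 4.2.** *For either kind of user, almost surely each of $\pi_1,\pi_2,\pi_3$ is a limit point of $u(t)$. Moreover, $\liminf D_{jj}(t)=0$ and $\limsup D_{jj}(t)=1$ for every $j$.*

*Proof.* Write $\simeq$ for equality up to an almost surely convergent sequence. Lemma 2.1 and (1) give
$$\log w_j(t)\simeq\sum_{s<t}\frac1{\sigma d_j},\qquad\log\sigma(t)\simeq\sum_{s<t}\frac1\sigma\sum_k\frac{z_k}{d_k},\tag{5}$$
where the summands are evaluated at time $s$. The error from replacing $U_{jj}$ by 1 is summable by the first claim of that lemma. Thus $\log(z_1z_2z_3)\simeq\sum_{s<t}H/\sigma$, where by (3)
$$H=-3\sum_j\frac{v_j}{d_j}=\frac{3\gamma}{\bar d}\sum_j\frac{v_j\tilde v_j}{d_j}\le\frac{3\gamma}{\bar d}\Big(6\gamma-\frac12\Big)|v|^2=-\frac{3\gamma}{4\bar d}|v|^2 .$$
Lemmas 2.2 and 4.1 imply that $\sum|v(t)|^2/t=\infty$. Hence $z_1z_2z_3\to0$, and the limit set $\Omega$ of $z(t)$ lies on the boundary of the simplex.

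On the edge $z_{j+1}=0$, we have
$$d_j-d_{j-1}=2\gamma z_{j-1}+\gamma z_j\ge\gamma .$$
This has two consequences. First, each open edge is a single orbit of $F$ that joins its two endpoints. Second, if $z_{j+1}(t)\to0$, then (5) gives $w_{j-1}/w_j\to\infty$, and so $z_j(t)\to0$. Repeating this step would make all three coordinates vanish. Hence no coordinate tends to zero.

For each $j$, therefore, $\Omega$ contains a point with $z_j>0$. This point is the $j$th vertex or lies on an open edge ending there. By (2), Theorem 2.3 applies with step size $1/\sigma(t)$. Hence $\Omega$ contains all three vertices. By (1), as $z$ approaches vertex $j$, we have $D_{jj}\to1$, $D_{kk}\to0$ for $k\neq j$, and $u\to\pi_j$. ∎

Choosing $\pi_1>1-\varepsilon$ gives $\liminf u(t)<\varepsilon$ and $\limsup u(t)>1-\varepsilon$ almost surely. On the same database, the table rule has $u(t)\to1$.

## 5 Analysis for Arbitrary Query Features

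The preceding example obtains its asymmetry from candidate sets and from overlaps between tuples. We now remove both. Every tuple is a candidate, and $L$ is a multiple of the identity. In the system of [12], this happens if each tuple lies in its own relation and consists of the same list of all query terms.

The queries are *given*. We assume only that they are independent and connected, and that $n\ge2k+2$ for some $k\ge1$. We will choose a fixed user who seeks $2k+1$ tuples.

Products ($\circ$) and quotients of vectors are coordinatewise, and a bar denotes a sum over tuples. We specify the user by positive vectors $y_\ell\in\mathbb R^n$. The columns of $Y$ are $y_\ell/\Lambda$, where $\Lambda$ is the sum of all entries of these vectors. Let $z_\ell(t)$ be column $\ell$ of $\Lambda N(t)/t$, and define
$$F_\ell(z)=y_\ell\circ\frac{Kz_\ell}{K\bar z}-z_\ell .$$
On compact sets where $K\bar z>0$, we have
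$$z(t+1)=z(t)+\frac{F(z(t))+\xi_t+O(1/t)}{t+1},\qquad\Lambda u(t)=\mathbf 1\cdot\big(\bar z+\bar F(z)\big)+O(1/t),\tag{6}$$
where the $\xi_t$ are bounded martingale differences.

The construction uses $k+1$ frequently clicked tuples, called *residents*, which sit at a stable equilibrium. The other $k$ tuples, called *challengers*, are rarely clicked. We arrange that the residents cancel almost all the effect of each challenger, and then we prescribe what remains.

### 5.1 The Residents

For $v\in\mathbb R^n$, put $Q(v)=v\circ Kv$. For $v>0$, put
$$\hat Q(v)=\frac{Q(v)}{v^\top Kv},\qquad T(v)=\operatorname{diag}(v/Kv)\,K .$$
The matrix $T(v)$ is nonnegative and irreducible. It has right eigenvector $v$ and left eigenvector $Kv$ for the eigenvalue 1. By the Perron–Frobenius theorem, this eigenvalue is simple and all others have smaller real part.

Given vectors $v_0,\dots,v_k$, put $x=K\sum_av_a$ and $m=x\circ K^{-1}\mathbf 1$. If the $v_a$ are positive, the choice $y_a=v_a\circ x/Kv_a$ makes $z_a=v_a$ an equilibrium of the residents alone. Its Jacobian $J$ is given by
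$$(J\zeta)_a=(T(v_a)-I)\zeta_a-v_a\circ K\bar\zeta/x .$$

**Lemma 5.1.** *For a nonempty open set of positive $(v_0,\dots,v_k)$, all eigenvalues of $J$ have negative real part.*

*Proof.* The condition is open, so one example suffices. Choose distinct queries $j_0,\dots,j_k$. Set $(v_a)_j=\eta^{\operatorname{dist}(j_a,j)}$, with distances taken in the overlap graph.

If $j\ne j_a$, then $j$ has a neighbor closer to $j_a$, so $x_j\ge(Kv_a)_j\ge(v_a)_j/\eta$. As $\eta\to0$, row $(a,j)$ of $J$ therefore tends to the same row of $-I$. Thus $J$ tends to a block triangular matrix. One diagonal block is $-I$. The other, on the coordinates $(a,j_a)$, has entries $-K_{j_aj_b}/\sum_{b'}K_{j_aj_{b'}}$. This block is a positive diagonal matrix times a negative definite matrix, so its eigenvalues are negative. Any small $\eta>0$ gives an example. ∎

**Lemma 5.2.** *For $(v_0,\dots,v_k)$ outside a proper algebraic set, the $2k+2$ vectors*
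$$m,\quad Q(v_0),\dots,Q(v_k),\quad Q(v_0+v_1),\dots,Q(v_0+v_k)$$
*are linearly independent.*

*Proof.* These vectors are polynomial in the $v_a$, so one example with arbitrary signs suffices. Choose $v_0>0$ not parallel to $K^{-1}\mathbf 1$. Then $m_0=Kv_0\circ K^{-1}\mathbf 1$ and $Q(v_0)$ are independent. The linear map
$$Pv=Q(v_0+v)-Q(v_0)-Q(v)=\operatorname{diag}(v_0)\big(K+\operatorname{diag}(Kv_0/v_0)\big)v$$
is invertible. We claim that, for any independent $\phi,\chi\in\mathbb R^n$, some $v$ satisfies
$$(\phi\cdot Q(v))\,(\chi\cdot Pv)\ne(\chi\cdot Q(v))\,(\phi\cdot Pv).$$

Suppose not. The linear forms $\phi\cdot Pv$ and $\chi\cdot Pv$ are independent. By unique factorization, there is a linear form $\lambda$ with
$$\phi\cdot Q(v)=\lambda(v)\,\phi\cdot Pv,\qquad\chi\cdot Q(v)=\lambda(v)\,\chi\cdot Pv .$$
Choose $i,j$ with $\phi_i\chi_j\ne\phi_j\chi_i$, and a nonzero $v$ supported on $\{i,j\}$ with $\lambda(v)=0$. Then $Q(v)$ is supported on $\{i,j\}$ and orthogonal to $\phi$ and $\chi$, so it is zero. But its entries sum to $v^\top Kv>0$. This proves the claim.

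We choose $v_1,\dots,v_k$ in turn. At each step, we apply the claim with $\phi,\chi$ orthogonal to all vectors obtained so far, which is possible because $n\ge2k+2$. This makes $m_0$, $Q(v_0)$, and all $Q(v_a),Pv_a$ with $a\ge1$ independent. Finally, we multiply $v_1,\dots,v_k$ by a small positive number. This only rescales $Q(v_a)$ and $Pv_a$, and it makes $m$ as close to $m_0$ as needed. ∎

From now on, we fix positive $v_0,\dots,v_k$ that satisfy both lemmas.

### 5.2 The Challengers

For $w\in\mathbb R^n$, define
$$\zeta(w)=J^{-1}\big((v_a\circ Kw/x)_a\big),\qquad Gw=K\big(w+\bar\zeta(w)\big)/x .$$
To first order, $\zeta(w)$ is the response of the residents to additional clicks $w$, and $Gw$ is the resulting relative change in total scores.

**Lemma 5.3.** *We have $Gv_b=0$ for every resident $b$. The range of $G$ contains every vector orthogonal to $Q(v_0),\dots,Q(v_k)$.*

*Proof.* Direct substitution shows that $\zeta(v_b)$ has component $-v_b$ at $b$ and zero elsewhere. This gives the first claim.

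Let $\phi$ be orthogonal to every $Q(v_a)$. Then $v_a\circ\phi$ is orthogonal to $Kv_a$, so it equals $(T(v_a)-I)\zeta_a$ for some $\zeta_a$. Put $w=K^{-1}(x\circ\phi)-\bar\zeta$. Then
$$(J\zeta)_a=v_a\circ(\phi-K\bar\zeta/x)=v_a\circ Kw/x .$$
Hence $\zeta=\zeta(w)$ and $Gw=\phi$. ∎

**Lemma 5.4.** *For every real $k\times k$ matrix $A$, there are $\epsilon>0$ and positive vectors $w_1,\dots,w_k$ such that, for all $i,i'$,*
$$\hat Q(w_i)\cdot Gw_{i'}=\epsilon A_{ii'},\qquad m\cdot Gw_{i'}=\epsilon\,1[i'=1].$$

*Proof.* By Lemmas 5.2 and 5.3, the linear map
$$h\mapsto\Big(m\cdot Gh,\ \big(\hat Q(v_0+v_i)\cdot Gh\big)_{1\le i\le k}\Big)$$
is onto $\mathbb R^{k+1}$. Fix a linear right inverse. For a $k\times k$ matrix $X$, let $h_{i'}(X)$ be the image of $\big(1[i'=1],(X_{ii'})_i\big)$ under this inverse. Put $w_i=v_0+v_i+\epsilon h_i(X)$.

Lemma 5.3 gives $Gw_{i'}=\epsilon\,Gh_{i'}(X)$, which proves the second identity. The matrix with entries $\hat Q(w_i)\cdot Gh_{i'}(X)$ is smooth in $(\epsilon,X)$ and equals $X$ at $\epsilon=0$. By the implicit function theorem, for small $\epsilon$ it equals $A$ at some $X$ near $A$. The $w_i$ are then positive. ∎

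### 5.3 Simulation of Lotka–Volterra Systems

Consider any Lotka–Volterra system
$$\dot p_i=p_i\big(\rho_i-(Ap)_i\big),\qquad 1\le i\le k,$$
with real coefficients and flow $\psi$. Let $\mathcal P\subset(0,\infty)^k$ be a nonempty compact set with $\psi_\tau(\mathcal P)\subset\operatorname{int}\mathcal P$ for some $\tau>0$. Every attractor in the open orthant has such a neighborhood. The next theorem says that the payoff follows the first coordinate of this system forever, in logarithmic time.

**Theorem 5.5.** *Take any $n\ge2k+2$ independent and connected queries, and any $\theta>0$. There are a fixed user on $2k+1$ tuples and constants $u_0,\kappa,\kappa'>0$ with the following property. For every $R(0)>0$ and every sufficiently large $t_0$, put $t_{r+1}=\lfloor e^{\tau/\kappa}t_r\rfloor$. With positive probability, there are points $p^0,p^1,\ldots\in\mathcal P$ such that, for all $r\ge0$ and $t_r\le t\le t_{r+1}$,*
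$$\big|p^{r+1}-\psi_\tau(p^r)\big|\le\theta,\qquad\left|\frac{u(t)-u_0}{\kappa'}-\big[\psi_{\kappa\log(t/t_r)}(p^r)\big]_1\right|\le\theta .$$

*Proof.* Fix $\epsilon$ and the $w_i$ from Lemma 5.4. We mark the components of challengers with a prime. For small $\delta>0$, put $\kappa=\delta\epsilon$ and define the user by
$$y_a=v_a\circ x/Kv_a,\qquad y_i'=(1+\kappa\rho_i)\,w_i\circ x/Kw_i .$$
The point $z^\circ$ with $z_a=v_a$ and $z_i'=0$ is an equilibrium of $F$ for every $\delta$.

*Coordinates.* Let $\mathcal A$ be the Jacobian of $F$ at $z^\circ$ for $\delta=0$. It is block triangular, with diagonal blocks $J$ and $T(w_i)-I$. Thus it has the eigenvalue zero with multiplicity $k$, and its other eigenvalues have negative real part.

Let $E_i$ have resident part $\zeta(w_i)$, component $w_i$ at challenger $i$, and zero at the other challengers. Let $\lambda_i(z)=(Kw_i\cdot z_i')/(Kw_i\cdot w_i)$. Then
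$$\mathcal AE_i=0,\qquad\lambda_i\mathcal A=0,\qquad\lambda_i(E_{i'})=1[i=i'].$$
Hence $\mathcal S=\bigcap_i\ker\lambda_i$ is the stable subspace of $\mathcal A$. We give it an inner product for which $\langle q,\mathcal Aq\rangle\le-c|q|^2$, and we write
$$z=z^\circ+\delta\Big(\sum_ip_iE_i+q\Big),\qquad q\in\mathcal S .$$

*The mean dynamics.* For $(p,q)$ in a bounded set, uniformly for small $\delta$,
$$F(z)=\delta\mathcal Aq+O(\delta^2),\qquad z_i'=\delta\big(p_iw_i+O(|q|)\big),\qquad\frac{K\bar z}x=\mathbf 1+\delta\sum_ip_i\,Gw_i+O(\delta|q|).$$
The symmetry of $K$ gives the exact identity
$$Kw_i\cdot F_i'(z)=(w_i\circ Kz_i')\cdot\Big((1+\kappa\rho_i)\frac x{K\bar z}-\mathbf 1\Big).$$
Substituting the expansions and using Lemma 5.4, we find that $\dot z=F(z)$ becomes
$$\dot p_i=\kappa\Big(p_i\big(\rho_i-(Ap)_i\big)+O(|q|+\delta)\Big),\qquad\dot q=\mathcal Aq+O(\delta).\tag{7}$$
Since $\mathbf 1\cdot\bar z=m\cdot(K\bar z/x)$, the same lemma gives
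$$\mathbf 1\cdot\big(\bar z+\bar F(z)\big)=m\cdot\mathbf 1+\kappa\big(p_1+O(|q|+\delta)\big).\tag{8}$$
Accordingly, we set $u_0=m\cdot\mathbf 1/\Lambda$ and $\kappa'=\kappa/\Lambda$.

Let $\mathcal N=\{z:p\in\mathcal P,\ |q|\le\sqrt\delta\}$, and consider a solution that starts in $\mathcal N$. While $p$ stays in a fixed bounded neighborhood of $\psi_{[0,\tau]}(\mathcal P)$, the second equation in (7) keeps $|q|\le\sqrt\delta$. Gronwall's inequality then gives
$$p(s)=\psi_{\kappa s}(p(0))+O(\sqrt\delta),\qquad0\le s\le\tau/\kappa.\tag{9}$$
In particular, $p$ does stay in that neighborhood. At time $\tau/\kappa$, we have $|q|=O(\delta)$. Thus, for small $\delta$, the flow of $F$ at time $\tau/\kappa$ maps $\mathcal N$ into its interior.

Fix such a $\delta$ for which the $O$-terms in (8) and (9) are below $\theta/4$. We also take it small enough that every point of $\mathcal N$ has positive entries with sum less than $\Lambda$. This is possible because $y_a\ge v_a$, and the $y_i'$ are bounded away from zero.

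*The random process.* In every round, each possible click has positive probability, and so does a miss. Hence $N(t_0)$ equals any given nonnegative integer matrix with sum at most $t_0$ with positive probability. The set $\mathcal N$ has nonempty interior, so $P(z(t_0)\in\mathcal N)>0$ for all large $t_0$.

Given $\mathcal F_{t_0}$, Doob's inequality shows that, with probability $1-O(t_0^{-1/3})$,
$$\sup_{t\ge t_0}\Big|\sum_{s=t_0}^t\frac{\xi_s}{s+1}\Big|\le t_0^{-1/3}.$$
Suppose that this holds and that $z(t_r)\in\mathcal N$. Apply the discrete Gronwall inequality to (6). For $t_r\le t\le t_{r+1}$, the point $z(t)$ lies within $Ct_0^{-1/3}$ of the solution from $z(t_r)$ at time $\log(t/t_r)$, where $C$ does not depend on $r$ or $t_0$. For large $t_0$, it follows that $z(t_{r+1})\in\mathcal N$.

By induction, these estimates hold for every $r$ on an event of positive probability. Let $p^r$ be the $p$-coordinate of $z(t_r)$. Both bounds in the theorem follow from (6), (8), and (9). ∎

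**Corollary 5.6.** *For any eight or more independent and connected queries, there is a fixed user on seven tuples such that, for every $R(0)>0$, the payoff fails to converge with positive probability.*

*Proof.* Some Lotka–Volterra system with three species has an asymptotically stable periodic orbit in the open orthant [9]. Relabel the species so that $p_1$ is not constant on this orbit. Choose $\theta>0$ and a small compact neighborhood $\mathcal P$ of the orbit, within its basin, so that $p_1$ varies by at least $4\theta$ in one period from every point of $\mathcal P$. Choose $\tau$ larger than the period with $\psi_\tau(\mathcal P)\subset\operatorname{int}\mathcal P$. On the event in Theorem 5.5, the payoff varies by at least $\kappa'\theta$ in every sufficiently late interval $[t_r,t_{r+1}]$. ∎

With the features of [12], the corollary applies to any eight distinct queries of at most three terms that have a keyword in common.

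## 6 Related Work

**Reinforcement in signaling games.** The convergence theorems of Argiento et al. [3], Hu, Skyrms, and Tarrès [10], and McCamish et al. [12] concern rules that reinforce only the pair that was played. O'Connor [13] spreads reinforcement to similar states and studies the effect by simulation. Function approximation is known to make temporal-difference learning diverge [18]. That effect relies on bootstrapped value estimates, which the feature rule does not use.

**Interacting urns.** The closest general convergence theorem we know is that of Aletti and Ghiglietti [1]. Their urns receive a constant expected total reinforcement, which makes the mean dynamics linear. Here reinforcement depends on success, so that assumption fails. Benaïm et al. [6] analyze a different urn through a concave potential, and our proof of Theorem 3.1 follows this general plan. Logarithmic estimates like Lemma 2.1 are standard for reinforcement learning; see Beggs [4]. Urns with freely chosen sampling functions can approach cycles [7]. The last step of Theorem 5.5 is the usual argument for reaching an attractor with positive probability [5, Section 7].

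**Complex dynamics.** The cycle in Section 4 is of the type found by May and Leonard [11]. The field in Section 5 resembles the migration–selection models surveyed by Bürger [8]. Smale [17] embeds arbitrary dynamics in competing species, and Andrade, Frongillo, and Piliouras [2] do so approximately in matrix games. Prescribing a vector field near a degenerate equilibrium is an idea we take from Poláčik [15]. In [2, 17], the interactions are designed along with the dynamics. In Theorem 5.5, the only interaction is through a symmetric positive definite matrix given in advance, and the learner faces independent, identically distributed requests.

## 7 Conclusion

Storing reinforcement in features changes what a DBMS learns. For the unambiguous workloads of Section 3, the rule solves a concave program whose optimum may abandon most queries. In general, its payoff need not converge, and every large enough connected set of independent queries admits a user for whom it fails.

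Our results are asymptotic and concern one returned tuple per round. The oscillation in Section 4 is almost sure and large. The one in Section 5 is only shown to have positive probability, and its amplitude may be small. We do not know whether eight is the least number of queries for which Corollary 5.6 holds.

## References

[1] G. Aletti and A. Ghiglietti. Interacting generalized Friedman's urn systems. *Stochastic Process. Appl.* 127, 2017.

[2] G. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

[3] R. Argiento, R. Pemantle, B. Skyrms, and S. Volkov. Learning to signal: analysis of a micro-level reinforcement model. *Stochastic Process. Appl.* 119, 2009.

[4] A. Beggs. On the convergence of reinforcement learning. *J. Econom. Theory* 122, 2005.

[5] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

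[6] M. Benaïm, I. Benjamini, J. Chen, and Y. Lima. A generalized Pólya's urn with graph based interactions. *Random Structures Algorithms* 46, 2015.

[7] M. Benaïm and M. Hirsch. Dynamics of Morse–Smale urn processes. *Ergodic Theory Dynam. Systems* 15, 1995.

[8] R. Bürger. A survey on migration-selection models in population genetics. arXiv:1309.2576.

[9] J. Hofbauer. On the occurrence of limit cycles in the Volterra–Lotka equation. *Nonlinear Anal.* 5, 1981.

[10] Y. Hu, B. Skyrms, and P. Tarrès. Reinforcement learning in signaling game. arXiv:1103.5818.

[11] R. May and W. Leonard. Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.* 29, 1975.

[12] B. McCamish, V. Ghadakchi, A. Termehchy, and B. Touri. A signaling game approach to data querying and interaction. arXiv:1603.04068.

[13] C. O'Connor. The evolution of vagueness. *Erkenntnis* 79, 2014.

[14] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.

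[15] P. Poláčik. Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *J. Differential Equations* 89, 1991.

[16] A. Roth and I. Erev. Learning in extensive-form games: experimental data and simple dynamic models in the intermediate term. *Games Econom. Behav.* 8, 1995.

[17] S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3, 1976.

[18] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.
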